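# A SHORT PROOF OF THE CLARKE–VINTER REGULARITY THEOREM IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let an absolutely continuous function $x:[a,b]\to R^n$ minimize

$$J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$

with its endpoints fixed. Suppose that $L(t,x,v)$ is locally bounded, measurable in $t$, locally Lipschitz in $(x,v)$ uniformly in $t$, and convex and superlinear in $v$. Clarke and Vinter proved that $x$ is Lipschitz, and satisfies the Euler–Lagrange inclusion, near every point at which the norms of its difference quotients have a finite lower limit. Under further hypotheses of strict convexity and smoothness, it is $C^1$ or $C^r$ there.

We prove their theorem in full, under the original hypotheses. Its difficult part, the Lipschitz estimate, is obtained by comparing $x$ with a single explicit arc. This step uses no auxiliary problem, no necessary conditions and no preliminary estimate of $\dot x$.

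**1. Introduction.** Fix an interval $[a,b]$, two points $A,B$ of $R^n$, and a Lagrangian $L:[a,b]\times R^n\times R^n\to R$. By an *arc* we mean an absolutely continuous function with values in $R^n$. Problem (P) is to minimize

$$J(x):=\int_a^b L(t,x(t),\dot x(t))\,dt$$

among the arcs on $[a,b]$ with $x(a)=A$ and $x(b)=B$.

Tonelli [10] showed that convexity and superlinear growth in the velocity lead to the existence of a solution. That solution can have unbounded derivative even when $L$ is smooth [1]. Tonelli also proved, however, that when $n=1$ and $L$ is smooth with $L_{vv}>0$, a solution is smooth outside a closed null set.

Clarke and Vinter [6, Theorem 2.1] extended this result to all $n$, and to Lagrangians that need be neither differentiable nor strictly convex. After several reductions, their proof constructs an auxiliary Lagrangian as a convex hull and solves a sequence of auxiliary problems. Hamiltonian necessary conditions then bound the velocities of the auxiliary solutions, and a bound is transferred back to $x$. A later account of the method is in [11, Chapter 11].

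Direct proofs have since been found. The closest to ours that we know is due to Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7, §2.4, Lemma 2.20]. It also covers nonconvex Lagrangians and approximate minimizers, and its authors note that it carries over to $n>1$. Ferriero [8] gives a direct proof of Tonelli's theorem for strictly convex Lagrangians. (We know [8] only from its abstract, and the comparison below concerns [6] and [7].)

The natural direct strategy, which we follow, is to remove the large velocities of $x$ and show that the cost falls. Removing them displaces the endpoint, and the work lies in repairing it cheaply. In [7] the repair is made on a measurable set chosen among the times at which the velocity is moderate. A proof on that plan has two stages and two velocity thresholds. One first shows that enough such times are available, and then estimates the cost separately on the fast set, on the repair set and elsewhere.

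The object of this article is to show that, for the convex Lagrangians of [6], the first stage, its threshold and the repair set can all be dropped. On a short interval, let $u$ be $\dot x$ with its large values replaced by zero, and let $e$ be the mean of $|\dot x-u|$. We compare $x$ with the arc $y$ whose velocity is

$$\dot y=\frac{u+ew}{1+e},\tag{1.1}$$

where $w$ is the constant vector that gives $y$ the endpoints of $x$. Whatever the size of $e$, this $w$ lies within distance $1$ of the slope of the chord. By convexity, the repair therefore costs at most a fixed multiple of $e$. By superlinear growth, the truncation saves as large a multiple of $e$ as we please. The complete argument is in §2.3, and comes down to adding three inequalities.

Restoring a constraint by a convex combination, weighted according to the violation, is a device from Robinson's stability theory for convex systems [9]. Our contribution is its use in (1.1) to prove regularity. The remaining steps follow known lines. Existence (§2.2) is Tonelli's direct method. The Euler–Lagrange inclusion for a Lipschitz solution (§2.4) is due to Clarke [3]. We derive it in the manner of [4], with the Hahn–Banach theorem in place of a minimax theorem (compare [2]). Both results are quoted without proof in [6], and we prove them only to be self-contained. The passage to $C^1$ and $C^r$ (§2.5) adapts the argument of [6], whose last step is classical.

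Our standing hypotheses are those of [6].

- (H1) $L$ is bounded on bounded sets, $L(\cdot,x,v)$ is measurable, and $L(t,x,\cdot)$ is convex.
- (H2) On each bounded subset of $R^n\times R^n$, the functions $L(t,\cdot,\cdot)$, $a\le t\le b$, have a common Lipschitz constant.
- (H3) $L(t,x,v)\ge-\alpha|x|+\theta(|v|)$ everywhere, where $\alpha$ is a constant and $\theta:[0,\infty)\to R$ is convex with $\theta(r)/r\to\infty$ as $r\to\infty$.

Under these hypotheses $J$ is defined on every arc, with values in $(-\infty,+\infty]$, and it is finite on Lipschitz arcs. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the $L^1$ norm.

From nonsmooth analysis we need only the basic definitions [5, §2.1]. If $\psi$ is Lipschitz with constant $K$ near $z$, set

$$\psi^\circ(z;\eta):=\limsup_{\zeta\to0,\ \lambda\downarrow0}\frac{\psi(z+\zeta+\lambda\eta)-\psi(z+\zeta)}{\lambda}.\tag{1.2}$$

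This is a sublinear function of $\eta$, bounded in absolute value by $K|\eta|$. The generalized gradient $\partial\psi(z)$ is the set of $\xi$ such that $\xi\cdot\eta\le\psi^\circ(z;\eta)$ for all $\eta$. It equals $\{\nabla\psi(z)\}$ if $\psi$ is $C^1$ near $z$. For $L$, both notions refer to the variable $z=(x,v)$, with $t$ fixed.

**2. The theorem of Clarke and Vinter.**

2.1. *Statement and consequences.* Hypotheses (H1)–(H3) are assumed from now on.

**THEOREM 2.1.** *Problem* (P) *has a solution. Let $x$ be any solution, and let $\tau\in[a,b]$ satisfy*

$$\liminf_{\substack{s,t\to\tau\\ a\le s\le\tau\le t\le b\\ s\ne t}}\frac{|x(t)-x(s)|}{t-s}<\infty.\tag{2.1}$$

*Then there is a compact interval $I$, a neighborhood of $\tau$ relative to $[a,b]$, with the following properties.*

(i) *$x$ is Lipschitz on $I$, and some arc $p$ on $I$ satisfies*

$$(\dot p(t),p(t))\in\partial L(t,x(t),\dot x(t))\quad\text{a.e. in }I.\tag{2.2}$$

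(ii) *Suppose that, for every $t\in I$ and $w\in R^n$, the function $L(t,x(t),\cdot)$ is strictly convex and $s\mapsto L(s,x(t),w)$ is continuous at $t$. Then $x$ is $C^1$ on $I$.*

(iii) *Suppose in addition that, for every $t\in I$, $L$ is $C^r$ $(r\ge2)$ near $(t,x(t),\dot x(t))$ and $L_{vv}$ is positive definite at that point. Then $x$ is $C^r$ on $I$.*

Derivatives at the ends of $I$ are one-sided. As usual, smoothness of $L$ at $t=a$ or $t=b$ means that $L$ is locally the restriction of a $C^r$ function on an open set. In [6] the hypotheses of (ii) and (iii) are imposed on all of $[a,b]$, but they are needed only on $I$.

Let $\Omega$ be the set of points $\tau$ satisfying (2.1). It contains every point at which $x$ is differentiable, and by (i) it contains a relative neighborhood of each of its points. This gives Tonelli's form of the conclusion.

**COROLLARY 1.** *The set $\Omega$ is relatively open and has full measure in $[a,b]$, and $x$ is locally Lipschitz on $\Omega$.*

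We also recover the local version [6, Corollary 4], as is checked at the end of §2.5.

**COROLLARY 2.** *Conclusions* (i)–(iii) *still hold, at each $\tau$ satisfying* (2.1), *if $x$ minimizes $J$ only among the admissible arcs $y$ with $\|y-x\|<\varepsilon$, for some $\varepsilon>0$.*

2.2. *Existence of a solution.* The affine arc from $A$ to $B$ has finite cost, so there is a minimizing sequence $x_k$ with $J(x_k)$ bounded above. We have $\|x_k\|\le|A|+\|\dot x_k\|_1$, and $\theta(r)\ge(|\alpha|(b-a)+1)r-C$ for some constant $C$. Hence (H3) bounds $\|\dot x_k\|_1$, and so $\|x_k\|\le M$ for some $M$.

By (H3) again, $\int\theta(|\dot x_k|)\,dt$ is bounded, so the $\dot x_k$ are uniformly integrable. By the Dunford–Pettis theorem, we may assume that they converge weakly in $L^1$ to $\dot x$, where $x$ is an arc with $x(a)=A$. Then $x_k\to x$ pointwise, whence $x(b)=B$, $\|x\|\le M$ and $\|x_k-x\|_1\to0$.

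Let $K_k$ be the constant of (H2) for the set $\{(y,v):|y|\le M,\ |v|\le k\}$. After passing to a subsequence of the arcs and relabelling, we have $K_k\|x_k-x\|_1\to0$. Put $u_k=\dot x_k$ where $|\dot x_k|\le k$, and $u_k=0$ elsewhere. Uniform integrability gives $\|u_k-\dot x_k\|_1\to0$, so $u_k\to\dot x$ weakly. For large $k$, (H1) and (H3) give $L(t,y,0)\le L(t,y,v)$ whenever $|y|\le M$ and $|v|>k$. Therefore

$$F(u_k):=\int_a^bL(t,x,u_k)\,dt\le J(x_k)+K_k\|x_k-x\|_1.$$

The functional $F$ is convex on $L^1$, and it is lower semicontinuous in norm by Fatou's lemma. It is thus weakly lower semicontinuous. Consequently $J(x)=F(\dot x)\le\lim J(x_k)$, and $x$ solves (P).

2.3. *Construction of a comparison arc.* This is the main step.

**PROPOSITION 2.1.** *Let $x$ solve* (P), *and let $m>0$. There exist $R>0$ and $\delta>0$ such that $|\dot x|\le R$ a.e. on every interval $I=[t_0,t_1]\subset[a,b]$ for which*

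$$0<t_1-t_0<\delta,\qquad|x(t_1)-x(t_0)|<m(t_1-t_0).\tag{2.3}$$

**PROOF.** Write $f(t,v):=L(t,x(t),v)$. By (H3) we may add a constant to $L$ so that $f\ge0$. Choose, in this order:

- an upper bound $c$ for $f(t,v)$ on $a\le t\le b$, $|v|\le m+1$, by (H1);
- $R\ge m+1$ such that $f(t,v)\ge c+(c+1)|v|$ whenever $|v|>R$, by (H3);
- the constant $K$ of (H2) for the set $\{(y,v):|y|\le\|x\|+R(b-a),\ |v|\le R\}$;
- $\delta>0$ such that $K(2R+1)\delta<1$.

Let $I$ satisfy (2.3), and let $\langle\cdot\rangle$ denote the mean over $I$. Put $u=\dot x$ where $|\dot x|\le R$, and $u=0$ elsewhere. We must show that $e:=\langle|\dot x-u|\rangle$ is zero. Suppose that $e>0$, and define a vector $w$ and an arc $y$ on $I$ by

$$w:=\langle\dot x\rangle+\frac{\langle\dot x-u\rangle}{e},\qquad\dot y:=\frac{u+ew}{1+e},\qquad y(t_0):=x(t_0).$$

Since $\langle u\rangle+ew=(1+e)\langle\dot x\rangle$, we have $y(t_1)=x(t_1)$. Since $|w|\le m+1\le R$, we have $|\dot y|\le R$ and $|\dot y-u|\le e|w-u|\le2Re$. Hence on $I$,

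$$|y|\le\|x\|+R(b-a),\qquad|y-x|\le\int_I\big(|\dot y-u|+|u-\dot x|\big)\,dt\le(2R+1)\delta e.$$

Almost everywhere in $I$, then,

$$\begin{aligned}
L(t,y,\dot y)&\le f(t,\dot y)+K(2R+1)\delta e&&\text{(by the choice of }K),\\
f(t,\dot y)&\le f(t,u)+ce&&\text{(by convexity, }f\ge0\text{ and }f(t,w)\le c),\\
f(t,u)&\le f(t,\dot x)-(c+1)|\dot x-u|&&\text{(by the choice of }R\text{ and }f(t,0)\le c).
\end{aligned}$$

Adding these inequalities and taking means gives

$$\langle L(t,y,\dot y)\rangle-\langle L(t,x,\dot x)\rangle\le\big[K(2R+1)\delta-1\big]e<0.$$

Thus replacing $x$ by $y$ on $I$ lowers the finite number $J(x)$, a contradiction. $\square$

Now let $\tau$ satisfy (2.1), and take $m$ greater than the lower limit there. Some interval containing $\tau$ then satisfies (2.3). The inequalities are strict and $x$ is continuous, so they survive a slight enlargement of the interval within $[a,b]$. We obtain a relative neighborhood $I=[t_0,t_1]$ of $\tau$ on which $|\dot x|\le R$ a.e. This is the interval of the theorem, and $x$ is Lipschitz on it.

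2.4. *The Euler–Lagrange inclusion.* For almost every $t\in I$, let $g(t,\eta)$ be the derivative (1.2) of $L(t,\cdot,\cdot)$ at $(x(t),\dot x(t))$ in the direction $\eta\in R^{2n}$. It is measurable in $t$, because rational $\zeta$ and $\lambda$ suffice in (1.2). Since $\dot x$ is essentially bounded on $I$, (H2) gives $|g(t,\eta)|\le K'|\eta|$ for a constant $K'$. Therefore

$$G(\eta):=\int_Ig(t,\eta(t))\,dt$$

is a sublinear functional on $L^1(I;R^{2n})$, with $G(\eta)\le K'\|\eta\|_1$.

Let $h$ be a Lipschitz arc on $I$ vanishing at $t_0$ and $t_1$, extended by zero. For $\lambda>0$ we have $[J(x+\lambda h)-J(x)]/\lambda\ge0$. By (H2), the corresponding difference quotients of $L$ are uniformly bounded for small $\lambda$. Fatou's lemma then gives $G(h,\dot h)\ge0$.

So $G$ dominates the zero functional on the subspace of all such pairs $(h,\dot h)$. The Hahn–Banach theorem extends that functional to a linear functional on $L^1(I;R^{2n})$ dominated by $G$. The extension is continuous, and hence is represented by a pair $(q,p)\in L^\infty(I;R^{2n})$. For all $h$ as above and all integrable $\eta$, we thus have

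$$\int_I(q\cdot h+p\cdot\dot h)\,dt=0,\qquad\int_I(q,p)\cdot\eta\,dt\le G(\eta).$$

By the lemma of du Bois-Reymond, the first relation says that $p$, after modification on a null set, is an arc with $\dot p=q$ a.e. In the second, take $\eta$ equal to a rational vector $\eta_0$ on an arbitrary measurable set, and zero elsewhere. It follows that, for $t$ outside one null set,

$$(\dot p(t),p(t))\cdot\eta_0\le g(t,\eta_0)\tag{2.4}$$

for all rational $\eta_0$, and so by continuity for all $\eta_0\in R^{2n}$. This is (2.2), and (i) is proved.

2.5. *Completion of the proof.* Take $\eta_0=(0,d)$ in (2.4). Since $L$ is convex in $v$, the quotient in (1.2) for this direction and for $\lambda\le1$ is at most its value at $\lambda=1$. Letting $\zeta\to0$, we find that for almost every $t\in I$,

$$p(t)\cdot d\le L(t,x(t),\dot x(t)+d)-L(t,x(t),\dot x(t))\quad\text{for all }d\in R^n.$$

In other words, $\dot x(t)$ minimizes $\phi(t,v):=L(t,x(t),v)-p(t)\cdot v$ over $v\in R^n$.

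Assume the hypotheses of (ii). The function $\phi$ is then continuous on $I\times R^n$. Indeed, as $(s,v)\to(t,w)$, the difference $L(s,x(s),v)-L(s,x(t),w)$ tends to zero by (H2), while $L(s,x(t),w)\to L(t,x(t),w)$ by hypothesis. Hence the set

$$\Gamma:=\{(t,v):t\in I,\ |v|\le R,\ \phi(t,v)\le\phi(t,w)\text{ for all }w\in R^n\}$$

is compact. Its projection on $I$ is closed and has full measure, so it is all of $I$. By strict convexity, $\Gamma$ is the graph of a function $V$ on $I$, and a function with compact graph is continuous. Since $\dot x=V$ a.e., the arc $x$ is an indefinite integral of $V$. This proves (ii).

Under the hypotheses of (iii), inclusion (2.2) reads

$$p=L_v(t,x,\dot x),\qquad\dot p=L_x(t,x,\dot x).$$

The right sides are continuous by (ii), so $p$ is $C^1$ and both equations hold throughout $I$. Since $L_{vv}$ is invertible and $\dot x$ is continuous, the implicit function theorem applies to the first equation. Near any given point of $I$ it yields $\dot x=W(t,x,p)$, with $W$ of class $C^{r-1}$. Thus $(x,p)$ locally solves the system

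$$\dot x=W(t,x,p),\qquad\dot p=L_x(t,x,W(t,x,p)),$$

whose right side is $C^{r-1}$. If $(x,p)$ is $C^j$ with $j\le r-1$, the system shows that it is $C^{j+1}$. Hence $x$ is $C^r$ on $I$, and Theorem 2.1 is proved. $\square$

Finally, let $x$ be as in Corollary 2. Then $J(x)$ is finite, since admissible polygonal arcs approximate $x$ uniformly. In §§2.3–2.5 we compared $x$ only with the arcs $x+\lambda h$ for small $\lambda$, and with the arc $y$ of Proposition 2.1. The latter satisfies $|y(t)-x(t)|\le R\delta+|x(t)-x(t_0)|$ on $I$, which is less than $\varepsilon$ once $\delta$ is small enough. With this further restriction on $\delta$, the same proof gives Corollary 2. $\square$
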